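# Near-completeness of the exhaustive ADDIS principle and the maximal power of online FWER control for independent p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how powerful an online procedure can be if it must control the familywise error rate (FWER) whenever the null $p$-values are uniformly valid and independent of each other and of the non-nulls. Power is evaluated in regular scenarios: the $p$-values are independent, with densities that are bounded below, diverge at zero and satisfy a uniformity condition, and the alternatives have concave distribution functions. Fix finitely many mutually singular scenarios of this kind. Our main result is that every non-randomized online procedure with this FWER guarantee is matched by a single exhaustive ADDIS procedure of the same level. In each scenario and at every horizon, the latter attains a fraction $1-\varepsilon$ of the expected number of true discoveries, minus a constant that depends on neither the competitor nor the horizon. The ordinary ADDIS principle lacks this property. For identically distributed $p$-values with a continuous density and a regularly varying alternative, we also find the exact asymptotics of the maximal power. In that setting, a procedure that needs only the horizon attains asymptotically at least 97.4% of the maximum at $\alpha=0.05$.

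## 1 Introduction

In online multiple testing, each hypothesis must be decided before the next one is seen. Platform trials and growing public databases are typical examples. If no false discovery can be tolerated, the FWER has to be controlled over the entire sequence, and the individual significance levels become small. A series of increasingly powerful procedures has therefore been proposed, leading from Alpha-Spending through the ADDIS principle to the exhaustive ADDIS principle.

Each of these was justified by a comparison with its predecessor. Such comparisons leave open whether a procedure of a quite different design could do much better. In this paper we compare the exhaustive ADDIS principle with all online procedures that give the same error guarantee.

### 1.1 Problem formulation

Let $(H_i)_{i\in\mathbb N}$ be null hypotheses with $p$-values $(P_i)_{i\in\mathbb N}$, and let $\mathcal G_i=\sigma(P_1,\dots,P_i)$. An *online procedure* is a sequence of measurable functions $\alpha_i=\alpha_i(P_1,\dots,P_{i-1})\in[0,1)$. It rejects $H_i$ if $P_i\le\alpha_i$. We impose no monotonicity, and procedures use no external randomization. The total number of false rejections is $V$. Throughout, $\alpha\in(0,1)$ is fixed and
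$$L=-\log(1-\alpha).$$

A *configuration* consists of a fixed set of true hypotheses and a joint law of the $p$-values with two properties. First, the null $p$-values are independent of each other and of the non-nulls. Second, they are uniformly valid (Zhao et al., 2019), meaning that $\mathbb P(P_i\le x)/x$ is non-decreasing on $(0,1]$. The law of the non-nulls is arbitrary. A procedure is *valid* if $\mathbb P(V>0)\le\alpha$ in every configuration. This is the standard guarantee for ADDIS procedures.

Power is evaluated in a *scenario* $Q=\bigotimes_iQ_i$. Independently over $i$, the hypothesis $H_i$ is false with probability $\pi_{A,i}$, and $P_i$ has the law
$$Q_i=(1-\pi_{A,i})F_i+\pi_{A,i}G_i .$$
Here $F_i$ is uniformly valid and the distribution function $G_i$ is concave. The expected number of true discoveries up to step $n$ is
$$D_n=\sum_{i=1}^n\pi_{A,i}\,\mathbb E_Q\,G_i(\alpha_i).$$

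We assume that $Q_i$ has a density $q_i$ and put $m_i=\operatorname{ess\,inf}q_i$. The scenario is *regular* if $\inf_im_i>0$ and, for every $\kappa>0$, there is a $d>0$ such that for all $i$:

* **(R1)** $q_i\le(1+\kappa)m_i$ on some subinterval of $[0,1]$ of length $d$;
* **(R2)** $q_i\ge1/\kappa$ on $(0,d)$.

An i.i.d. scenario is regular whenever its density is continuous on $(0,1)$, bounded away from zero, and tends to infinity at zero. This covers the usual Gaussian mixtures, with exact or conservative nulls (Section 5).

### 1.2 Existing literature and contribution

Alpha-Spending (Foster and Stine, 2008) requires $\sum_i\alpha_i\le\alpha$. The ADDIS principle of Tian and Ramdas (2021) chooses a window $W_i=(\lambda_i,\tau_i]$ before $P_i$ is seen and requires
$$\sum_i\frac{\alpha_i}{|W_i|}\mathbf 1\{P_i\in W_i\}\le\alpha. \tag{1}$$
Fischer et al. (2023) improved this condition to the exhaustive ADDIS principle. They also showed that, under suitable conditions, the event of making *at least one* rejection cannot be enlarged. This does not limit how many true discoveries another procedure can make.

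The online closure principle (Fischer et al., 2024) and the admissibility results of Goeman et al. (2021) and Fischer and Ramdas (2024) describe general procedures through their intersection tests, but do not determine the attainable power. The power calculations of Tian and Ramdas (2021) concern particular families of procedures. Offline, power has been maximized under a bound on $\mathbb EV$ (Spjøtvoll, 1972) and, through infinite linear programs, under FWER control (Rosset et al., 2022).

Our contribution has three parts.

1. On any finite set of mutually singular regular scenarios, the exhaustive ADDIS principle can reproduce the distribution of the entire level sequence of any valid procedure. The only losses are factors $1-\varepsilon$ and a truncation of large levels (Theorem 3.1). This yields the power comparison stated in the abstract.
2. For i.i.d. scenarios with a continuous density and a regularly varying alternative, we determine the maximal power over all valid procedures, including its leading constant (Theorem 4.1).
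3. For these scenarios and a known horizon, we give an explicit procedure that is asymptotically optimal or nearly so (Proposition 4.3).

Two ideas are borrowed. The minimum of the $p$-value density is the largest proportion of uniform nulls compatible with the data (Genovese and Wasserman, 2004). Our main construction also holds a conditional expectation at a barrier and releases information in jumps. This resembles the splitting arguments of Aumann and Maschler (1995) and Ely (2017), although we use none of their results.

### 1.3 Overview of the paper

Section 2 recalls the exhaustive ADDIS algorithm and derives restrictions that apply to every valid procedure. Section 3 contains the main theorem and two examples marking its limits. Section 4 determines the maximal power, and Section 5 treats the Gaussian setup. All proofs are in the Appendix.

## 2 The exhaustive ADDIS algorithm and general valid procedures

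Fischer et al. (2023) keep track of the level $\alpha^{(i)}$ that remains before step $i$. Their algorithm becomes multiplicative in terms of $y_i=1-\alpha^{(i+1)}$.

**Definition 2.1 (Exhaustive ADDIS algorithm).** Put $y_0=1-\alpha$. At step $i$, use $P_1,\dots,P_{i-1}$ to choose a level $\alpha_i\ge0$ and a non-empty window $W_i=(\lambda_i,\tau_i]\subseteq(0,1]$ with $\lambda_i\ge(1-y_{i-1})\tau_i$ and
$$y_{i-1}\left(1+\frac{\alpha_i}{|W_i|}\right)\le1. \tag{2}$$
If $P_i\in W_i$, the step is *charged* and $y_i$ is the left side of (2). Otherwise $y_i=y_{i-1}$.

Every such procedure is valid (Fischer et al., 2023, Theorem 3.2). We only use *proper* windows, meaning $\lambda_i\ge\alpha\tau_i$. For these the condition on $\lambda_i$ holds automatically, and subintervals of proper windows are proper. If one of our constructions prescribes a step that violates (2), the procedure *stops* and uses level zero from then on. Thus every construction is an exhaustive ADDIS procedure, whatever the true distribution is.

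A general valid procedure has no such bookkeeping. It nevertheless obeys the following restrictions.

**Proposition 2.2.** *Let $(\alpha_i)_{i\in\mathbb N}$ be valid.*

*(a) For every $t$ and all fixed $p_1,\dots,p_t$, the continuation of the procedure after observing these values is valid for $(H_i)_{i>t}$.*

*(b) In every configuration, $\mathbb P(V\ge k)\le\alpha^k$ for all $k\in\mathbb N$.*

*(c) In every regular scenario, $\sum_im_i\,\mathbb E_Q\alpha_i\le\alpha/(1-\alpha)$.*

Part (c) rests on an *artificial labelling* of the scenario, which we also use later. Independently over $i$, label $i$ as null with probability $m_i$. Draw $P_i$ uniformly if $i$ is labelled null, and from the density $(q_i-m_i)/(1-m_i)$ otherwise. The $p$-values then have law $Q$, and given the labels they form a configuration.

For ordinary ADDIS procedures, taking expectations in (1) gives the smaller bound
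$$\sum_im_i\,\mathbb E_Q\alpha_i\le\alpha. \tag{3}$$

## 3 Near-completeness of the exhaustive ADDIS algorithm

We first describe the difficulty informally. The remaining level $\alpha^{(i)}$ of an exhaustive ADDIS procedure never increases, whereas the conditional error probability of a general procedure can. For instance, a competitor might spend about $\alpha/2$ in a first stage. It could then extract a fair coin from the $p$-values of that stage and continue with either the full level $\alpha$ or nothing.

An exhaustive ADDIS procedure can reach the same distribution of levels in a different order. It keeps $\alpha^{(i)}=\alpha$ during the first stage by using very short windows. If one of them is hit, it retains just enough to finish that stage. The proof shows that such a reordering exists for every valid procedure.

**Theorem 3.1.** *Let $\mathcal Q$ be a finite set of pairwise mutually singular regular scenarios, and let $\varepsilon\in(0,1)$. There is an $\eta>0$, depending only on $\mathcal Q$, $\alpha$ and $\varepsilon$, with the following property. For every valid procedure $(\alpha_i)$ there is an exhaustive ADDIS procedure $(\tilde\alpha_i)$ at the same level $\alpha$ such that*
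$$\mathbb E_Q\,\Psi\big((\tilde\alpha_i)_{i\in\mathbb N}\big)\ \ge\ (1-\varepsilon)\,\mathbb E_Q\,\Psi\Big(\big((1-\varepsilon)(\alpha_i\wedge\eta)\big)_{i\in\mathbb N}\Big)$$
*for all $Q\in\mathcal Q$ and all measurable, coordinatewise non-decreasing $\Psi\ge0$.*

Distinct i.i.d. laws are mutually singular, so $\mathcal Q$ may be the entire grid of a simulation study. The matching procedure depends on $\mathcal Q$, but it is not told which member is true.

If the competitor's levels are at most $\eta$, then *each* false hypothesis is rejected with at least $(1-\varepsilon)^2$ times its original probability. For an unrestricted competitor, the truncation costs only a bounded number of discoveries. We write $\tilde D_n$ for the expected number of true discoveries of the matching procedure.

**Corollary 3.2.** *For $\mathcal Q$ and $\varepsilon$ as above, there is a constant $C=C(\mathcal Q,\alpha,\varepsilon)$ such that every valid procedure is matched by an exhaustive ADDIS procedure with*
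$$\tilde D_n\ge(1-\varepsilon)D_n-C\qquad\text{for all }n\in\mathbb N\text{ and }Q\in\mathcal Q .$$

The next proposition shows that Theorem 3.1 needs both the independence within scenarios and the online nature of the competitor. Part (b) uses a modular sum to extract randomness, as is done for bit-fixing sources (Chor et al., 1985).

**Proposition 3.3.**

*(a) There are a valid online procedure and a law with dependent non-null $p$-values under which every odd-numbered hypothesis is rejected with the same positive probability. Under this law, the rejection probability of $H_{2k-1}$ tends to zero for every exhaustive ADDIS procedure.*

*(b) Let $\alpha\le1/2$. There are non-randomized offline procedures for $n$ hypotheses that control the FWER in every configuration and satisfy $D_n/n\to\pi_A\,\alpha\,G(\alpha)$ in every regular i.i.d. scenario. For valid online procedures, $D_n/n\to0$ uniformly.*

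## 4 The maximal power

We now consider an i.i.d. scenario with $\pi_A>0$ and drop the index $i$. Let $D_n^*$ be the supremum of $D_n$ over all valid procedures. Proposition 2.2(c) and Jensen's inequality give
$$D_n^*\le n\pi_A\,G\left(\frac{\alpha}{(1-\alpha)mn}\right). \tag{4}$$

The exact answer depends on the behavior of $G$ near zero. For $\nu\in(0,1]$ define
$$\Lambda_\nu=\begin{cases}L,&\nu\le1-L,\\ \ell\rho^{1/(1-\nu)},&1-L<\nu<1,\\ \alpha/(1-\alpha),&\nu=1.\end{cases}$$
In the middle case, $\rho=e^{L-\ell}$ and $\ell\in(0,L)$ is any solution of
$$\rho^{\nu/(1-\nu)}=1+\frac{\nu(1-1/\rho)}{\ell}. \tag{5}$$
The proof below shows that a solution exists and that $\Lambda_\nu$ does not depend on its choice.

**Theorem 4.1.** *Let $q$ be continuous on $(0,1)$, with $m=\inf q>0$ and $q(p)\to\infty$ as $p\to0$. Suppose that, for some $\nu\in(0,1]$ and all $x>0$, we have $G(xs)/G(s)\to x^\nu$ as $s\to0$. Then*
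$$D_n^*\sim n\pi_A\,G\left(\frac{\Lambda_\nu}{mn}\right)\qquad(n\to\infty),$$
*and the supremum over exhaustive ADDIS procedures has the same asymptotics.*

Under these assumptions $D_n^*\to\infty$. By (3), ordinary ADDIS procedures attain asymptotically at most the fraction $(\alpha/\Lambda_\nu)^\nu<1$ of $D_n^*$. Corollary 3.2 is therefore false for the ordinary principle.

The optimal strategy changes at $\nu=1-L$, which is about $0.949$ for $\alpha=0.05$. Up to this value, it is optimal to spend the level evenly. Above it, $\Lambda_\nu>L$, and it is better to keep the full level until a single large charge occurs. Even spending has the advantage that it can be implemented without knowing the scenario.

**Definition 4.2 (Self-tuning exhaustive ADDIS).** Given a horizon $n\ge3$, put $k=\lceil\sqrt n\rceil$ and $B=\lceil n^{1/8}/(1-\alpha)\rceil$.

1. Test the first $k$ hypotheses at level zero.
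2. Among the proper intervals $((j-1)/B,j/B]$, $1\le j\le B$, let $\hat J$ be the first that contains the fewest of $P_1,\dots,P_k$. If it contains $S$ of them, put $\hat m=B(S+1)/k$.
3. Test $H_{k+1},\dots,H_n$ with window $\hat J$ at level $(1-1/\log n)L/(\hat mn)$, stopping if (2) fails.

**Proposition 4.3.** *In every regular i.i.d. scenario with $\pi_A>0$ and a density that is continuous on $(0,1)$, the self-tuning procedure satisfies*
$$\liminf_{n\to\infty}\frac{D_n}{D_n^*}\ge\frac{(1-\alpha)L}{\alpha}.$$
*This bound exceeds $0.974$ at $\alpha=0.05$. If the assumptions of Theorem 4.1 hold with $\nu\le1-L$, then $D_n/D_n^*\to1$.*

## 5 Application to the Gaussian testing setup

Consider one-sided $z$-tests with mean $\mu_A>0$ under the alternative, mean $\mu_N\le0$ under the null, and $\pi_A\in(0,1)$. With $z=\Phi^{-1}(1-p)$, the density is
$$q(p)=(1-\pi_A)e^{\mu_Nz-\mu_N^2/2}+\pi_Ae^{\mu_Az-\mu_A^2/2}.$$
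Theorem 4.1 applies with $\nu=1$, so the bound (4) is asymptotically exact.

One setting of Fischer et al. (2023) is $\alpha=0.2$, $\pi_A=0.5$, $\mu_N=-2$ and $\mu_A=4$. Here $m=\tfrac34\,2^{1/3}e^{-4}\approx0.0173$, attained at $p\approx0.19$. Their window $(0.16,0.8]$ has average density about $0.0963$. This gives the following values.

| Class of procedures | Supremum of $\sum_i\mathbb E_Q\alpha_i$ |
|---|---|
| ADDIS with window $(0.16,0.8]$ | 2.1 |
| ADDIS with arbitrary windows | 11.6 |
| Exhaustive ADDIS with arbitrary windows | 14.4 |
| All valid online procedures | 14.4 |

The upper bounds follow from (1), (3) and Proposition 2.2(c). They are approached by testing at the largest permitted level until the first charge, using a short window around the minimizer of $q$ in the last three rows. In this example most of the available gain comes from the choice of window.

## 6 Discussion

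For regular independent scenarios, leaving the exhaustive ADDIS class gains at most an arbitrarily small fraction of the expected discoveries, plus a constant. This holds in the standard model with a fixed set of true hypotheses, and against competitors of arbitrary form.

The result has limitations. The matching procedure in Theorem 3.1 is an existence device, and the constant $C$ may be large. The theorem therefore says little about studies with few discoveries. We do not claim it uniformly over a continuum of scenarios. Finally, competitors must be valid for arbitrary non-null distributions, as ADDIS procedures are. Procedures whose validity relies on a parametric alternative are not covered.

Proposition 3.3(a) suggests where further gains may lie. Its procedure chooses the window for a $p$-value in hindsight, from a later $p$-value. We leave open whether a principle of this kind is nearly complete for dependent alternatives.

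## Appendix

### Proofs for Section 2

**Proof of Proposition 2.2.**

(a) Extend any configuration for $(H_i)_{i>t}$ by declaring $H_1,\dots,H_t$ false, with the constant $p$-values $p_1,\dots,p_t$. This is again a configuration.

(b) After conditioning on the non-nulls, all $p$-values are independent. Suppose that the $k$-th false rejection occurs at step $t$. By (a), a further one has conditional probability at most $\alpha$ given $P_1,\dots,P_t$. Hence $\mathbb P(V\ge k+1)\le\alpha\,\mathbb P(V\ge k)$.

(c) Under the artificial labelling, $\mathbb EV=\sum_im_i\mathbb E_Q\alpha_i$. Apply (b) conditionally on the labels and sum over $k$. ∎

### Three lemmas

The first lemma turns validity into a growth condition.

**Lemma A.1.** *Let $Q$ be regular and $0<\kappa<1/5$. There is an $\eta_0=\eta_0(Q,\alpha,\kappa)>0$ such that every valid procedure admits an adapted process $(Z_t)_{t\ge0}$ with $y_0\le Z_t\le1-2\kappa\alpha$ and*
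$$\mathbb E_Q[Z_t\mid\mathcal G_{t-1}]\ge\big(1+(1-4\kappa)m_t(\alpha_t\wedge\eta_0)\big)Z_{t-1}.$$

**Proof.** Put $K=1/(4\kappa^2y_0)$. By (R2), we can choose $\eta_0$ with $q_t\ge K\ge Km_t$ on $(0,\eta_0)$ for all $t$. Write $a_t=\alpha_t\wedge\eta_0$.

Under the artificial labelling, let $Y_t$ be the conditional probability, given $P_1,\dots,P_t$, that no $i>t$ is labelled null and has $P_i\le a_i$. Proposition 2.2(a) gives $Y_t\in[y_0,1]$.

Fix the first $t-1$ $p$-values and write $y=Y_{t-1}$. Let $y+\Delta(p)$ be the value of $Y_t$ when $P_t=p$. Conditioning on step $t$ gives
$$y=\int_0^1(y+\Delta(p))\big(q_t(p)-m_t\mathbf 1\{p\le a_t\}\big)\,dp ,$$
and hence $\int_0^1\Delta\,q_t=m_t\int_0^{a_t}(y+\Delta)$.

Define $Z_t=\varphi(Y_t)$, where
$$\varphi(y)=y_0+(1-3\kappa)(y-y_0)+\kappa(y-y_0)^2 .$$
On $[y_0,1]$ we have $y_0\le\varphi(y)\le\min(y,1-2\kappa\alpha)$ and $1-3\kappa\le\varphi'\le1$. Since $\varphi$ is quadratic,
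$$\begin{aligned}
\mathbb E_Q[Z_t\mid\mathcal G_{t-1}]-Z_{t-1}&=\varphi'(y)\,m_t\int_0^{a_t}(y+\Delta)+\kappa\int_0^1\Delta^2q_t\\
&\ge m_t\int_0^{a_t}\big[(1-3\kappa)y-|\Delta|+\kappa K\Delta^2\big].
\end{aligned}$$
Now $\kappa K\Delta^2-|\Delta|\ge-1/(4\kappa K)=-\kappa y_0\ge-\kappa y$. The right side is therefore at least $(1-4\kappa)m_ta_ty$, and $y\ge Z_{t-1}$. ∎

The second lemma provides the reordering described in Section 3. Its variables $X_t$, $u_t$ and $j_t$ may depend on the whole sequence. We write $\mathbb E_t=\mathbb E_Q[\,\cdot\mid\mathcal G_t]$.

**Lemma A.2.** *Let $\beta>0$. Let each $r_t\ge0$ be bounded and $\mathcal G_{t-1}$-measurable. Let $X_0,X_1,\dots$ be bounded random variables with*
$$\mathbb E_tX_t\ge0\quad(t\ge0),\qquad 1+X_t=(1+r_t)(1+X_{t-1})\quad(t\ge1).$$
*Then there are $[0,1]$-valued random variables $u_t,j_t$ such that, almost surely for all $t\ge1$:*

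1. *$u_{t+1}+j_t\le u_t$;*
2. *$u_t=1$ and $j_t=0$ on $\{X_t<0\}$;*
3. *$\mathbb E_{t-1}[j_t(X_t+\beta)]=r_t\,\mathbb E_{t-1}u_t$.*

**Proof.** Fix $n$ and put $u_{n+1}=0$. We construct $(u_t,j_t)$ for $t=n,\dots,1$. The induction hypothesis is $\mathbb E_t[u_{t+1}X_t]\le0$, which holds for $t=n$.

Put $w=\max(u_{t+1},\mathbf 1\{X_t<0\})$. Then $wX_t\le u_{t+1}X_t$, so $\mathbb E_{t-1}[wX_t]\le0$. For a $\mathcal G_{t-1}$-measurable $\zeta\in[0,1]$, set
$$j_t=\zeta(1-w),\qquad u_t=w+j_t .$$
Properties 1 and 2 then hold.

Both sides of property 3 are affine in $\zeta$. At $\zeta=0$, the left side is zero and the right side is non-negative. At $\zeta=1$, the right side equals $r_t$, while the left side is at least
$$\mathbb E_{t-1}[(1-w)X_t]\ge\mathbb E_{t-1}X_t=(1+r_t)\mathbb E_{t-1}X_{t-1}+r_t\ge r_t .$$
Let $\zeta$ be the smallest solution in $[0,1]$, which is measurable. Then
$$(1+r_t)\,\mathbb E_{t-1}[u_tX_{t-1}]=\mathbb E_{t-1}[u_tX_t]-r_t\mathbb E_{t-1}u_t=\mathbb E_{t-1}[wX_t]-\beta\,\mathbb E_{t-1}j_t\le0 .$$
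This completes the induction.

For each $n$ we have thus satisfied properties 1–3 for all $t\le n$. The $[0,1]$-valued functions form a weakly sequentially compact subset of $L^2(Q)$. Along a diagonal subsequence in $n$, all $u_t$ and $j_t$ therefore converge weakly. Properties 1–3 are closed convex constraints, so they pass to the limit. ∎

The third lemma shows that a fixed sequence of small levels can be paid for with high probability.

**Lemma A.3.** *Suppose that the exhaustive ADDIS algorithm is in state $y$ after step $t$. For $i>t$, it is to use fixed levels $b_i\le\eta$ and fixed proper windows $J_i$ of length $\delta$. If $\beta>0$, $\eta\le\beta\delta/2$ and*
$$\log y+\sum_{i>t}\log\big(1+b_iQ_i(J_i)/\delta\big)\le-\beta,$$
*then the $Q$-probability that (2) ever fails is at most $4L\eta/(\delta\beta^2)$.*

**Proof.** The variables $\xi_i=\log(1+b_i\mathbf 1\{P_i\in J_i\}/\delta)$ are independent and lie in $[0,\eta/\delta]$. Let $\Xi=\sum_{i>t}\xi_i$. Jensen's inequality gives $\mathbb E\,\Xi\le-\log y-\beta\le L$. Hence $\operatorname{Var}\Xi\le L\eta/\delta$.

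A failure of (2) implies $\log y+\Xi+\eta/\delta>0$, and so $\Xi-\mathbb E\,\Xi>\beta/2$. Chebyshev's inequality gives the claim. ∎

### Proofs for Section 3

**Proof of Theorem 3.1.** The new procedure gradually generates an auxiliary sequence $\omega$ with law $Q$. It uses slightly reduced versions of the levels that the competitor would use on $\omega$.

*Step 1: constants.* Put $\kappa=\varepsilon/5$ and $\beta=2\kappa\alpha/3$. Then $y_0\le1-2\kappa\alpha\le e^{-3\beta}$.

If a subinterval of $[0,1]$ has length $d$, its right-hand part of length $(1-\alpha)d$ is proper. By (R1), there is thus a $\delta>0$ such that each $Q\in\mathcal Q$ has proper windows $J_i$ of length $\delta$ on which $q_i\le(1+\kappa)m_i$.

The first marginals have positive densities, so the laws of $(P_i)_{i\ge2}$ are also pairwise singular. Approximating separating events by cylinder events gives an $N$ and a classifier based on $P_2,\dots,P_N$ that identifies each $Q\in\mathcal Q$ with probability at least $1-\varepsilon/2$.

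Let $\eta_0$ be the smallest of the constants in Lemma A.1 over $\mathcal Q$, and put
$$\eta=\min\left\{\eta_0,\ \frac{\beta\delta}{2},\ \frac{\beta y_0}{N},\ \frac{\varepsilon\delta\beta^2}{8L}\right\}.$$

The first $N$ hypotheses are tested at level $\eta$ with window $(\alpha,1]$. These steps satisfy (2), and afterwards
$$y_N\le y_0e^{N\eta/y_0}\le y_0e^\beta. \tag{6}$$
From then on, the procedure acts as if the selected scenario were true.

For the analysis, fix the true $Q$ and condition on its correct selection. Then $Q_1([0,P_1])$ is uniform and independent of $(P_i)_{i\ge2}$. Its binary digits supply all the random draws below, so no external randomization is needed. If an instruction is undefined, which will have probability zero, the procedure stops.

*Step 2: target levels.* On an auxiliary copy of $([0,1]^{\mathbb N},Q)$, with elements $\omega$, define
$$b_t=(1-\varepsilon)\big(\alpha_t(\omega_1,\dots,\omega_{t-1})\wedge\eta\big),\qquad r_t=(1+\kappa)m_tb_t\mathbf 1\{t>N\},$$
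$$\Pi_t=\prod_{i>t}(1+r_i)^{-1},\qquad X_t=\frac{e^{-3\beta}\Pi_t}{y_0}-1 .$$
Since $(1+\kappa)(1-5\kappa)\le1-4\kappa$, we have
$$r_t\le(1-4\kappa)m_t(\alpha_t\wedge\eta)\le m_t\eta\le\beta .$$
Iterating Lemma A.1 and using bounded convergence gives $y_0\le Z_t\le e^{-3\beta}\,\mathbb E_t\Pi_t$. Thus Lemma A.2 applies and yields functions $u_t(\omega)$ and $j_t(\omega)$. Write $\bar u_t=\mathbb E_{t-1}u_t$. Note that $j_t=0$ almost surely on $\{r_t=0\}$, by properties 2 and 3.

*Step 3: the procedure.* After round $t$, the procedure is either *committed* to a full sequence $\omega$, or *uncommitted* and stores only $\omega_1,\dots,\omega_t$.

In round 0, draw $\omega\sim Q$ and commit to it with probability $1-u_1(\omega)$. Otherwise forget it.

If the procedure is still uncommitted, round $t\ge1$ runs as follows. Densities refer to the conditional law under $Q$ given the stored $\omega_1,\dots,\omega_{t-1}$.

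* **(i)** If $r_t>0$, draw a candidate $\omega^*$ with density $j_t(X_t+\beta)/(r_t\bar u_t)$. This is a probability density by property 3. Choose a window $W_t\subseteq J_t$, with the same right endpoint as $J_t$, such that
$$Q_t(W_t)=\frac{r_t}{X_t(\omega^*)+\beta}.$$
Test $H_t$ at level $b_t$ with this window. If the step is charged, commit to $\omega^*$.
* **(ii)** If $r_t=0$, or if (i) produced no charge, draw a fresh $\omega$ with density proportional to $u_t-j_t$. With probability $u_{t+1}/(u_t-j_t)$, evaluated at $\omega$, store only $\omega_1,\dots,\omega_t$ and stay uncommitted. Otherwise commit to $\omega$.

The window in (i) exists. Indeed, $X_t(\omega^*)\ge0$ by property 2, and $r_t/\beta\le m_t\delta\le Q_t(J_t)$.

If $t>N$ and $r_t=0$, then $H_t$ is tested at level $b_t=0$. Rounds $0,\dots,N$ have no part (i), so they are carried out immediately after step $N$. Once committed to $\omega$ in round $t$, the procedure uses the level $b_i(\omega)$ and the window $J_i$ for all $i>\max(t,N)$.

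*Step 4: the auxiliary sequence has law $Q$.* We claim that, after round $t$,

* the committed sequences have sub-probability density $1-u_{t+1}$ with respect to $Q$;
* the stored prefixes of uncommitted runs have sub-probability density $\bar u_{t+1}$.

This holds for $t=0$. In round $t$, part (i) produces commitments with density
$$\bar u_t\cdot\frac{j_t(X_t+\beta)}{r_t\bar u_t}\cdot\frac{r_t}{X_t+\beta}=j_t,$$
because the actual $p$-value $P_t$ is independent of everything used so far. The remaining prefixes have density $\mathbb E_{t-1}[u_t-j_t]$, so the fresh draw in (ii) has density $u_t-j_t$. Of this, $u_{t+1}$ stays uncommitted and $u_t-j_t-u_{t+1}$ is committed. The claim follows.

Let $\omega$ be the sequence eventually produced, either by commitment or by ever longer prefixes. Its first $t$ coordinates have density $\mathbb E_t[1-u_{t+1}]+\bar u_{t+1}=1$ for every $t$. Hence $\omega\sim Q$.

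*Step 5: the levels can be paid for.* After step $N$, the state does not change while the procedure is uncommitted, so the bound (6) persists. In part (i),
$$|W_t|\ge\frac{Q_t(W_t)}{(1+\kappa)m_t}=\frac{b_t}{X_t(\omega^*)+\beta}.$$
Since $X_t(\omega^*)\ge0$, the left side of (2) is at most
$$y_0e^\beta\big(1+X_t(\omega^*)+\beta\big)\le y_0e^{2\beta}\big(1+X_t(\omega^*)\big)=e^{-\beta}\Pi_t(\omega^*)\le1 .$$
Part (i) is therefore always permitted.

A commitment without a charge in round $t\ge0$ requires $u_{t+1}(\omega)<1$. Property 2 then gives $X_{t+1}(\omega)\ge0$, so
$$y_0e^\beta\le e^{-2\beta}\Pi_{t+1}=e^{-2\beta}(1+r_{t+1})\Pi_t\le e^{-\beta}\Pi_t .$$

After either kind of commitment in round $t$, the state thus satisfies $y\le e^{-\beta}\Pi_t(\omega)$. Moreover, $b_iQ_i(J_i)/\delta\le r_i$ for $i>N$. Apply Lemma A.3 conditionally on the $p$-values up to step $\max(t,N)$, which determine $\omega$. The probability of a later stop is at most $\varepsilon/2$. A run that never commits does not stop.

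Given correct selection and given $\omega$, we therefore have $\tilde\alpha_i\ge b_i(\omega)$ for all $i$ with probability at least $1-\varepsilon/2$. Together with Step 4, this gives
$$\mathbb E_Q\Psi\big((\tilde\alpha_i)_i\big)\ge(1-\varepsilon/2)^2\,\mathbb E_Q\Psi\big((b_i)_i\big)\ge(1-\varepsilon)\,\mathbb E_Q\Psi\big((b_i)_i\big).\qquad∎$$

**Proof of Corollary 3.2.** Apply Theorem 3.1 with $\varepsilon/2$ in place of $\varepsilon$ and with $\Psi(x)=\sum_{i\le n}\pi_{A,i}G_i(x_i)$. Concavity gives
$$G_i\big((1-\varepsilon/2)(x\wedge\eta)\big)\ge(1-\varepsilon/2)\big(G_i(x)-\mathbf 1\{x>\eta\}\big).$$
By Markov's inequality and Proposition 2.2(c),
$$\sum_iQ(\alpha_i>\eta)\le\frac{\alpha}{(1-\alpha)\,\eta\,\inf_im_i}.$$
Let $C$ be the maximum of this bound over $\mathcal Q$. ∎

**Proof of Proposition 3.3.**

(a) Test odd-numbered hypotheses at level $\alpha/2$ and even-numbered ones at level zero. Stop after the first pair in which exactly one of $P_{2k-1},P_{2k}$ exceeds $1/2$.

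Condition on all non-null and all even-numbered $p$-values. For a null $P_i$, uniform validity gives
$$\mathbb P(P_i\le\alpha/2)\le\alpha\,\mathbb P(P_i\le1/2)=\alpha\min\{\mathbb P(P_i\le1/2),\mathbb P(P_i>1/2)\}.$$
So a false rejection in a given pair is at most $\alpha$ times as likely as a stop at that pair. There is at most one stop, whence $\mathbb EV\le\alpha$ and the procedure is valid.

Now let all hypotheses be false. Let the $P_{2k-1}$ be i.i.d. with distribution function $G$ and a density bounded below by $m>0$, and put $P_{2k}=P_{2k-1}$. The procedure never stops and rejects each $H_{2k-1}$ with probability $G(\alpha/2)$.

For an exhaustive ADDIS procedure, $\mathbb E[y_i-y_{i-1}]\ge y_0m\,\mathbb E\alpha_i$ at every odd $i$. Since $y_i$ is non-decreasing and bounded, $\sum_k\mathbb E\alpha_{2k-1}<\infty$. Hence $\mathbb E\,G(\alpha_{2k-1})\to0$.

(b) Let $U$ be the fractional part of $\sum_{j\le n}(P_j-\alpha)_+/(1-\alpha)$. If $U\le\alpha$, reject every $H_i$ with $P_i\le\alpha$. Otherwise reject nothing.

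For a uniformly valid distribution function $F$, put $s=F(\alpha)/\alpha\le1$. Then $F(x')-F(x)\ge s(x'-x)$ for $\alpha\le x<x'\le1$. A null $p$-value can therefore be generated as follows. With probability $s$ it is *active*: it is at most $\alpha$ with probability $\alpha$, and uniform on $(\alpha,1]$ otherwise. If it is not active, it exceeds $\alpha$.

Condition on the set of active nulls and on all other $p$-values. A false rejection requires $k\ge1$ active nulls. If one of them exceeds $\alpha$, then $U$ is uniform. The conditional FWER is thus at most
$$\alpha^k+\alpha\big(1-\alpha^k-(1-\alpha)^k\big)\le\alpha,$$
where we used $\alpha\le1/2$.

In a regular i.i.d. scenario, each $p$-value contributes a uniform summand with probability at least $m(1-\alpha)$. The law of $U$ given $P_i$ therefore tends to the uniform law in total variation, and $D_n/n\to\pi_A\alpha G(\alpha)$. The statement on online procedures follows from (4). ∎

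### Proofs for Section 4

**Proof of Theorem 4.1.** Write $\Lambda=\Lambda_\nu$ and $g_n(x)=G(x/(mn))/G(1/(mn))$. The functions $g_n$ are concave and non-decreasing, and they converge to $x^\nu$ uniformly on compact sets. We must show that the supremum of
$$R_n=\frac1n\sum_{i=1}^n\mathbb E_Q\,g_n(x_i),\qquad x_i=mn\alpha_i,$$
tends to $\Lambda^\nu$ for both classes of procedures.

*A comparison function for $\nu<1$.* We construct a concave decreasing function $v:[y_0,1]\to[0,\infty)$ with $v(y_0)=\Lambda^\nu$ and
$$v(ze^h)^{1/\nu}\le v(z)^{1/\nu}-h\qquad\text{whenever }y_0\le z\le ze^h\le1. \tag{7}$$
The function $(-\log z)^\nu$ satisfies (7) with equality, and it is concave where $-\log z\le1-\nu$. This settles the case $\nu\le1-L$.

Let $\nu>1-L$. The left side of (5) exceeds the right side for $\ell$ slightly below $L$, because $\nu/(1-\nu)>\nu/L$. The reverse holds near $\ell=0$, so a solution exists.

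Put $z^*=e^{-\ell}=\rho y_0$. Use $(-\log z)^\nu$ on $[z^*,1]$, and continue it on $[y_0,z^*]$ by its tangent
$$v(z)=\ell^\nu+\nu\ell^{\nu-1}(1-z/z^*).$$
Equation (5) gives $v(y_0)=\Lambda^\nu$. On $[y_0,z^*]$, the function
$$\chi(z)=-z\frac{d}{dz}v(z)^{1/\nu}=\frac{z}{z^*}\,\ell^{\nu-1}v(z)^{(1-\nu)/\nu}$$
is strictly log-concave and equals one at both endpoints. Hence $\chi>1$ in between, which proves (7) and $\Lambda>L$. It also follows that
$$0\ge(\log\chi)'(z^*)=\frac{1-(1-\nu)/\ell}{z^*}.$$
Thus $\ell\le1-\nu$, and $v$ is concave.

*Upper bound.* For $\nu=1$, use (4). Let $\nu<1$, fix $\kappa\in(0,1/5)$, and choose $M$ with $M^{\nu-1}<\kappa$. For large $n$, uniform convergence on $[0,M]$ and concavity give
$$g_n(x)\le(x\wedge M)^\nu+\kappa(1+x)\qquad(x\ge0).$$
Put $h_i=\log(1+(1-4\kappa)(x_i\wedge M)/n)$. For large $n$, uniformly over valid procedures, we have $nh_i\ge(1-5\kappa)(x_i\wedge M)$, and Lemma A.1 gives $\mathbb E_{i-1}Z_i\ge e^{h_i}Z_{i-1}$.

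We show by backward induction that
$$\mathbb E_t\sum_{i=t+1}^nh_i^\nu\le(n-t)^{1-\nu}v(Z_t).$$
This is trivial for $t=n$. If it holds at $t$, then Jensen's inequality, Hölder's inequality and (7) give
$$\begin{aligned}
\mathbb E_{t-1}\sum_{i=t}^nh_i^\nu&\le h_t^\nu+(n-t)^{1-\nu}v(e^{h_t}Z_{t-1})\\
&\le(n-t+1)^{1-\nu}\big(h_t+v(e^{h_t}Z_{t-1})^{1/\nu}\big)^\nu\\
&\le(n-t+1)^{1-\nu}v(Z_{t-1}).
\end{aligned}$$
Take $t=0$ and use $v(Z_0)\le\Lambda^\nu$ and Proposition 2.2(c). This yields
$$R_n\le(1-5\kappa)^{-\nu}\Lambda^\nu+\frac{\kappa}{1-\alpha}.$$
Let $n\to\infty$ and then $\kappa\to0$.

*Lower bound.* Fix $\kappa\in(0,1)$ and a proper window $J$ on which $q\le\bar m=(1+\kappa)m$. We give an exhaustive ADDIS procedure for each case.

*Case $\nu\le1-L$.* Use the window $J$ and the level $(1-\kappa)L/(\bar mn)$ for $n$ steps. By Lemma A.3 with $\beta=\kappa L$, the stopping probability tends to zero. Hence $R_n\to\big(L(1-\kappa)/(1+\kappa)\big)^\nu$. Let $\kappa\to0$.

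*Case $\nu=1$.* Fix $x>0$. Use the level $x/(\bar mn)$ and a window inside $J$ of probability $x/(\Lambda n)$, and stop after the first charge. Condition (2) holds because $y_0(1+\Lambda)=1$. The expected number of tests up to step $n$ is asymptotic to $n\Lambda(1-e^{-x/\Lambda})/x$. Hence $R_n\to\Lambda(1-e^{-x/\Lambda})/(1+\kappa)$. Let $x\to\infty$ and $\kappa\to0$.

*Case $1-L<\nu<1$.* Put $c=\Lambda/(\rho-1)$. Until the first charge, and for $i\le(1-\kappa)n$, use the level $\Lambda/(\bar m(n-i))$ and a window inside $J$ of probability $c/(n-i)$. The left side of (2) is at most $y_0(1+\Lambda/c)=e^{-\ell}$. If no charge occurs in this period, stop.

After a first charge at step $T$, use the window $J$ and the level $(1-\kappa)\ell/(\bar m(n-T))$ up to step $n$. By Lemma A.3 with $\beta=\kappa\ell$, the stopping probability tends to zero uniformly in $T$.

For $s<1-\kappa$ we have $Q(T>sn)\to(1-s)^c$. Adding the contributions before and after $T$ gives
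$$\liminf_nR_n\ge\left(\frac{1-\kappa}{1+\kappa}\right)^\nu\int_0^{1-\kappa}(1-s)^{c-\nu}(\Lambda^\nu+c\ell^\nu)\,ds .$$
As $\kappa\to0$, the right side tends to $(\Lambda^\nu+c\ell^\nu)/(c+1-\nu)$. By (5),
$$\Lambda^\nu-\ell^\nu=\nu\ell^{\nu-1}\frac{\rho-1}{\rho}=\frac{\nu\Lambda^\nu}{c},$$
so this limit equals $\Lambda^\nu$.

Both bounds hold for every solution of (5), so $\Lambda_\nu$ does not depend on the choice of solution. ∎

**Proof of Proposition 4.3.** The empirical distribution function of $P_1,\dots,P_k$ has uniform error $O_P(k^{-1/2})$. All histogram heights are therefore within $O_P(n^{-1/8})$ of the corresponding bin averages of $q$.

By continuity, the smallest average over proper bins tends to $m$. Thus $\hat m\to m$ in probability, and $BQ_1(\hat J)/\hat m=1+O_P(n^{-1/8})$.

Condition on the first $k$ $p$-values. With probability tending to one, Lemma A.3 applies with $y=y_0$, $\delta=1/B$, $\beta=L/(2\log n)$ and $\eta=O(1/n)$. The stopping probability therefore tends to zero. By concavity,
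$$D_n\ge(1-o(1))\,n\pi_A\,G\big(L/(mn)\big).$$
The first assertion now follows from (4) and concavity, and the second from Theorem 4.1. ∎

## References

Aumann, R. J. and Maschler, M. B. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Chor, B., Goldreich, O., Håstad, J., Friedman, J., Rudich, S. and Smolensky, R. (1985). The bit extraction problem or $t$-resilient functions. *26th Symposium on Foundations of Computer Science*.

Ely, J. C. (2017). Beeps. *American Economic Review*, 107.

Fischer, L., Bofill Roig, M. and Brannath, W. (2023). An exhaustive ADDIS principle for online FWER control. arXiv:2308.13827.

Fischer, L., Bofill Roig, M. and Brannath, W. (2024). The online closure principle. *Annals of Statistics*, 52.

Fischer, L. and Ramdas, A. (2024). Admissible online closed testing must employ e-values. arXiv:2407.15733.

Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B*, 70.

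Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Annals of Statistics*, 32.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Annals of Statistics*, 49.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society B*, 84.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Annals of Mathematical Statistics*, 43.

Tian, J. and Ramdas, A. (2021). Online control of the familywise error rate. *Statistical Methods in Medical Research*, 30.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association*, 114.
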